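\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{A Converse to the Helly Reduction for Minimum-Time Consensus of Nonlinear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For identical linear agents with $n$ states and convex input constraints, Helly's theorem shows that the minimum time to consensus of any team is decided by $n+1$ of its members. This paper determines when such a reduction holds for two classes of nonlinear agents. In the first class the agents are control-affine, globally controllable, and free of singular trajectories and finite escape. They have unbounded inputs, a smooth strongly convex fuel rate, and individual budgets and launch times. The number of deciding agents is then either \emph{exactly $n+1$} or \emph{unbounded}. It is $n+1$ if and only if the rendezvous problem has no saddle point, and in that case every stationary rendezvous is globally optimal. In the second class the agents are driftless and bracket generating, with a Euclidean input bound and an $L_1$ fuel budget. If they are underactuated, no bounded number of agents decides the consensus time, even with identical budgets and over arbitrarily short times. If they are fully actuated and complete, with individual budgets, an exact geometric criterion is obtained. An example shows that adding a cubic force to the fuel-constrained double integrator also destroys the reduction.
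\end{abstract}

\begin{IEEEkeywords}
Nonlinear systems, Constrained control, Optimal control, Multi-agent systems, Helly's theorem.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{team} of vehicles can agree on a common state at a given time exactly when their attainable sets have a common point. Minimum-time consensus is therefore an intersection problem, with one set for each agent \cite{huchen,mulla}. For linear agents the sets are convex, and Helly's theorem replaces one large problem by independent problems of fixed size. Mulla, Patil and Chakraborty \cite{mulla} used this for double integrators with bounded inputs. Rautela, Patil, Mulla and Kar \cite{source} added a fuel budget, showed that the slowest triplet of agents fixes the consensus time, and proposed the extension to nonlinear dynamics as future work.

Wheeled robots, manipulators and rotating spacecraft are nonlinear, and their attainable sets need not be convex. This alone does not settle the matter, because convexity depends on the coordinates and the Helly reduction does not. One could also hope that nonlinearity merely raises the size of the subteams from $n+1$ to a larger constant.

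Earlier work gives sufficient conditions. Attainable sets of some nonlinear systems are convex for small energy \cite{polyak} or, in the plane, for small time \cite{colombo}. Helly's theorem holds for geodesically convex sets in manifolds of nonpositive curvature \cite{ledyaev} and in uniquely geodesic spaces, and for contractible sets with contractible intersections \cite{ivanov}. For reach-avoid games, the effect of dropping convexity hypotheses on the number of deciding pursuers is studied in \cite{reachavoid}. The closest converse known to us is that of Dvoretzky \cite{dvoretzky}, who deduces convexity from the Helly property of all affine images of the sets. A control system does not supply these images.

We work with the attainable sets alone and show that a single saddle point of the rendezvous problem generates counterexamples of every size. There are three contributions.
\begin{enumerate}
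\item For control-affine agents satisfying Assumptions \ref{as1}--\ref{as3}, with a smooth strongly convex fuel rate and individual budgets and launch times, either $n+1$ agents decide the consensus time or no bounded number does. The absence of saddle points separates the two cases (Theorem \ref{thm:main}). The theorem also gives a criterion for budgets below a prescribed level.
\item For underactuated, bracket-generating, driftless agents with the input and fuel constraints of \cite{source} in the Euclidean norm, the reduction always fails, even for identical budgets and a common launch time (Theorem \ref{thm:nonhol}). This includes the unicycle.
\item For complete, fully actuated, driftless agents with individual budgets, we give a necessary and sufficient geometric condition (Theorem \ref{thm:riem}). With two states, triplets suffice exactly when all geodesics are minimizing.
\end{enumerate}

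\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}
Let $M$ be a connected smooth manifold of dimension $n\ge1$ without boundary. All agents obey
\begin{equation}\label{sys}
\dot x=f(x)+G(x)u,\qquad x\in M,\quad u\in\mathbb R^m,
\end{equation}
where $f$ and the columns of $G$ are smooth vector fields. An input consumes the fuel $J(u)=\int\ell(u(t))\,dt$. The rate $\ell\ge0$ is smooth, with $\ell(0)=0$ and $\mu I\preceq\nabla^2\ell\preceq\mu'I$ for some $\mu,\mu'>0$. Hard input bounds with the rate $|u|$ are treated in Sections \ref{sec:nonhol}, \ref{sec:riem} and \ref{sec:example}.

A trajectory is \emph{regular} if the linearization of \eqref{sys} along it is controllable on its time interval.

\begin{assumption}\label{as1}
Trajectories with initial states in a compact set, bounded duration and bounded fuel exist and stay in a compact set.
\end{assumption}
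\begin{assumption}\label{as2}
Any state can be steered to any state in any positive time.
\end{assumption}
\begin{assumption}\label{as3}
Every trajectory is regular.
\end{assumption}

These hold, for instance, for $\ddot q=\varphi(q,\dot q)+u$ with $\varphi$ smooth and of at most linear growth, and for a rigid body with three torques.

Let $c_\tau(x,z)$ be the least fuel needed to go from $x$ to $z$ in time $\tau$. A trajectory that attains this value is called \emph{optimal}.

\begin{definition}
Fix a terminal time $T>0$. An \emph{agent} is a triple $a=(\tau,x,\beta)\in(0,T]\times M\times[0,\infty)$. It is launched from $x$ at time $T-\tau$ with budget $\beta$. Its \emph{overrun} and its \emph{attainable set} are
\[
\rho_a(z)=c_\tau(x,z)-\beta,\qquad \mathcal A_a=\{z:\rho_a(z)\le0\}.
\]
A \emph{team} is a nonempty finite set of agents.
\end{definition}

\begin{definition}
The \emph{Helly number} of a family of sets is the least $k$ such that every finite subfamily with empty intersection contains at most $k$ sets with empty intersection. It is $\infty$ if there is no such $k$. The Helly number of all the sets $\mathcal A_a$ is denoted by $h(T)$.
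\end{definition}

Now fix the launch times, initial states and budgets of a team, and let the terminal time vary. The minimum time to consensus $\bar t$ is the infimum of the terminal times at which the attainable sets intersect, with $\inf\emptyset=\infty$. Define $\bar t_I$ in the same way for a subteam $I$. Agents that have met can stay together by applying zero input. Hence, if $h(T)\le k$ for all $T$, then every team satisfies
\begin{equation}\label{reduction}
\bar t=\max_{|I|\le k}\bar t_I .
\end{equation}
Conversely, suppose $h(T)>k$. Then some team cannot meet at time $T$ although any $k$ of its members can. It cannot meet earlier, and by compactness it cannot meet slightly later, so \eqref{reduction} fails.

\begin{prob}
Characterize the systems for which \eqref{reduction} holds for some $k$ independent of the team, and find the least such $k$.
\end{prob}

\subsection{Preliminaries}
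An \emph{extremal} is a solution $(x(t),p(t))$ of the Hamiltonian system with
\[
H(x,p)=\max_u\{p\cdot(f(x)+G(x)u)-\ell(u)\},
\]
driven by the maximizing input. The function $H$ is smooth, so an extremal is determined by its state and costate at any one time. The following facts are standard; see, for example, \cite{cannarsa}.

\begin{lemma}\label{lem:standard}
Let Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}
\item[(a)] Optimal inputs exist and attainable sets are compact. Under Assumption \ref{as3}, $c$ is continuous in $(\tau,x,z)$.
\end{enumerate}
Whenever $c$ is continuous, the following also hold.
\begin{enumerate}
\item[(b)] If $z_j\to z$, any optimal inputs from $x$ to $z_j$ have a subsequence converging in $L^2$ to an optimal input from $x$ to $z$.
\item[(c)] A regular optimal trajectory from $x$ to $z$ is an extremal with a unique terminal costate $p$. In local coordinates,
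\begin{equation}\label{upper}
c_\tau(x,z')\le c_\tau(x,z)+p\cdot(z'-z)+C|z'-z|^2
\end{equation}
for $|z'-z|\le1/C$. As the optimal input varies in $L^2$, $p$ is continuous and $C$ is locally uniform.
\item[(d)] If the optimal trajectory from $x$ to $z$ is unique and regular, then $c_\tau(x,\cdot)$ has differential $p$ at $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale time to $[0,1]$. The endpoint $E(\tau,x,u)$ is smooth for $u\in L^2$ and sequentially continuous under weak convergence of $u$. The functional $J$ is coercive and weakly lower semicontinuous, and its gradient is Lipschitz. The direct method gives existence, compactness, and lower semicontinuity of $c$. At a regular input, $E$ has a smooth local right inverse, which gives upper semicontinuity.

In (b), a weak limit is optimal and the fuel converges. Strong convexity of $\ell$ then gives convergence in norm.

In (c), the multiplier rule gives a unique $p$ with $dJ(u)=p\cdot\partial_uE$. This identity says that the trajectory is an extremal, and it shows that $p$ is continuous in $u$. The right inverse gives an input $u'$ that reaches $z'$ with $\|u'-u\|=O(|z'-z|)$, uniformly for nearby $u$. Expanding $J$ and $E$ to first order yields \eqref{upper}.

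For (d), use \eqref{upper} once as written and once with $z$ and $z'$ exchanged. By (b) and (c), the costate at $z'$ tends to $p$.
\end{proof}

For every $o\in M$ there are a small $\tau_0>0$ and a state $x_0$ that reaches $o$ in time $\tau_0$ with zero input. We call $(\tau_0,x_0,\beta)$ a \emph{coasting agent} for $o$. Its cost $c_{\tau_0}(x_0,\cdot)$ vanishes only at $o$, so its attainable sets shrink to $o$ as $\beta\to0$.

\subsection{Normals of the Attainable Sets}
An attainable set can have corners where several optimal trajectories arrive. The next lemma shows that a slightly later launch removes the corner and allows the normal to be tilted in every direction. The penalization used in the proof follows \cite{riffordtrelat,agrachev}.

\begin{lemma}\label{lem:tail}
Let Assumptions \ref{as1} and \ref{as2} hold and let $c$ be continuous. Let $\gamma:[0,\tau]\to M$ be optimal and regular on every subinterval, with terminal state $o$ and terminal costate $p$. Fix $0<\sigma<\tau$. For all $(o',p')$ near $(o,p)$, the extremal of duration $\sigma$ ending at $(o',p')$ is the unique optimal trajectory from its initial state $X(o',p')$ to $o'$. Moreover, $c_\sigma(X(o',p'),\cdot)$ has differential $p'$ at $o'$.
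\end{lemma}
\begin{proof}
Let $(y,q)$ be the state and costate of $\gamma$ at time $\tau-\sigma$. Apply \eqref{upper} to the first part of $\gamma$. On a closed coordinate ball $V$ about $y$ we obtain a quadratic polynomial $\psi$ with $d\psi(y)=q$ and
\[
\psi(x)\ge c_{\tau-\sigma}(\gamma(0),x)+|x-y|^2,
\]
with equality at $y$. Since $\gamma$ is optimal,
\begin{equation}\label{penal}
\psi(x)+c_\sigma(x,o)\ge\psi(y)+c_\sigma(y,o)+|x-y|^2 .
\end{equation}

For $(\eta,o')$ near $(0,o)$, let $x$ minimize $\psi(x)-\eta\cdot x+c_\sigma(x,o')$ over $V$. By \eqref{penal} and continuity, $x\to y$ as $(\eta,o')\to(0,o)$. If $o'=o$, then $|x-y|\le|\eta|$.

Any optimal trajectory from $x$ to $o'$ solves a problem with a free initial state. Since $\partial_xE$ is invertible, the multiplier rule shows that it is the extremal with initial costate $d\psi(x)-\eta$. It is therefore unique. Its terminal costate $p''$ is close to $p$, and $|p''-p|=O(|\eta|)$ if $o'=o$.

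Let $Q(o',p')$ be the initial costate of the extremal of duration $\sigma$ ending at $(o',p')$. The map
\[
\Theta(o',p')=d\psi(X(o',p'))-Q(o',p')
\]
is smooth, with $\Theta(o,p)=0$ and $\Theta(o',p'')=\eta$. For $o'=o$ this gives
\[
\eta=\partial_p\Theta(o,p)(p''-p)+O(|\eta|^2)
\]
for every small $\eta$. Hence $\partial_p\Theta(o,p)$ is onto, and so it is invertible. Thus $\Theta(o',\cdot)$ is injective on a fixed neighbourhood of $p$ for all $o'$ near $o$.

Given $(o',p')$ near $(o,p)$, choose $\eta=\Theta(o',p')$. Then $p''=p'$, which proves optimality and uniqueness. Regularity is an open condition, so Lemma \ref{lem:standard}(d) gives the last assertion.
\end{proof}

\section{Obstruction to a Helly Reduction}
We now give a local condition that forces an infinite Helly number. In this section, $\{\rho_a\}_{a\in\mathcal K}$ is any family of continuous functions on $M$ such that the sets $\mathcal A_a=\{\rho_a\le0\}$ are compact. The index set $\mathcal K$ is a topological space, and $\rho_a(z)$ is continuous in $a$.

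We say that $a$ \emph{touches} $o$ if $\rho_a(o)=0$, $\rho_a$ is differentiable at $o$, and $a'\mapsto\rho_{a'}(o)$ takes both signs in every neighbourhood of $a$.

\begin{lemma}\label{lem:converse}
Let $W\subset M\setminus\{o\}$ accumulate at $o$. Suppose that:
\begin{enumerate}
\item[(a)] for each $z\ne o$ there is $a$ with $\rho_a(o)<0<\rho_a(z)$;
\item[(b)] for each finite $W_0\subset W$ and each nonzero $\xi\in T_oM$, there is $a$ touching $o$ with $\rho_a<0$ on $W_0$ and $d\rho_a(o)\xi>0$.
\end{enumerate}
Then the Helly number of $\{\mathcal A_a\}_{a\in\mathcal K}$ is infinite.
\end{lemma}
\begin{proof}
Fix a finite $W_0\subset W$. By compactness of the unit sphere, finitely many indices from (b) serve for all $\xi$. Hence $o$ has a relatively compact open neighbourhood $U(W_0)$ such that, at every $z\ne o$ in its closure, one of these functions is positive. Perturb its index so that $\rho_a(o)<0$, keeping the signs at $z$ and on $W_0$. Compactness now gives the following property.

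\smallskip
$(*)$ For every compact $Z\subset\overline{U(W_0)}\setminus\{o\}$ there are finitely many sets $\mathcal A_a$, each containing $W_0$ and a neighbourhood of $o$, whose intersection misses $Z$.
\smallskip

\noindent
By (a), when $W_0=\emptyset$ the same holds for every compact $Z\subset M\setminus\{o\}$.

Fix $k$. We select finitely many sets and $k+1$ points. First select one set $K_0=\mathcal A_a$ that contains a neighbourhood of $o$. For $j=1,\dots,k+1$, proceed as follows.
\begin{itemize}
\item Choose a new point $w_j\in W$ that lies in all the sets selected so far. This is possible because they all contain a neighbourhood of $o$.
\item Put $U_j=U(\{w_1,\dots,w_j\})$ and $K_j=\overline{U_j}$.
\item By $(*)$, select finitely many sets that contain $w_1,\dots,w_{j-1}$ and a neighbourhood of $o$, and whose intersection misses $K_{j-1}\setminus U_j$.
\end{itemize}
After step $j$, the intersection of all selected sets lies in $U_j$. A set selected at step $j$ contains every $w_i$ with $i\ne j$.

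Finally, perturb an index from (b) in the opposite sense, and select a set $S$ that contains all the $w_i$ but not $o$. Apply $(*)$ to $Z=K_{k+1}\cap S$ with $W_0=\{w_1,\dots,w_{k+1}\}$, and select the resulting sets.

The selected sets now have empty intersection. Each misses at most one of the $k+1$ points, so any $k$ of them intersect. Since $k$ was arbitrary, the lemma follows.
\end{proof}

\section{Minimum Time Consensus}

\subsection{Control-affine agents}
Let Assumptions \ref{as1}--\ref{as3} hold. For a team $a_1,\dots,a_N$, define the worst overrun
\[
\Phi(z)=\max_i\rho_{a_i}(z).
\]
It is continuous and has compact sublevel sets. Consensus at time $T$ is possible if and only if $\min\Phi\le0$.

Agent $a_i$ is \emph{active} at $z$ if $\rho_{a_i}(z)=\Phi(z)$. Let $P(z)$ be the set of terminal costates of all optimal trajectories by which active agents reach $z$.

\begin{definition}
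A point $z$ is \emph{stationary} if $0\in\conv P(z)$. A \emph{saddle} is a team together with a stationary point $o$ such that $\rho_{a_i}(o)=0$ for all $i$ and $o$ is not a local minimizer of $\Phi$.
\end{definition}

Stationarity is the transversality condition of the maximum principle for a free common endpoint. By Lemma \ref{lem:standard}(b) and (c), $P(z)$ is compact and upper semicontinuous in $z$. The stationary points therefore form a closed set.

At any other point there is a \emph{descent direction}, that is, a vector $\xi$ with $p\cdot\xi<0$ for all $p\in P(z)$. It remains a descent direction nearby, and by \eqref{upper}, $\Phi$ decreases along it at a locally uniform rate. In particular, minimizers of $\Phi$ are stationary. For a compact set of nonstationary points, a partition of unity gives a \emph{descent field}. This is a smooth vector field, compactly supported in any prescribed neighbourhood of the set, which is nonzero on the set and is a descent direction wherever it is nonzero.

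The next lemma is a mountain-pass argument, in the spirit of \cite{chang}.

\begin{lemma}\label{lem:pass}
Suppose that every stationary point in $\{\Phi\le b\}$ is a local minimizer. Then each such point minimizes $\Phi$ on its connected component of $\{\Phi\le b\}$.
\end{lemma}
\begin{proof}
Let $z$ be stationary, and suppose that $z^*$ lies in the same component with $\Phi(z^*)<\Phi(z)$. Let $s\le b$ be the infimum of the levels whose sublevel set has a component containing both points. A decreasing intersection of compact connected sets is connected. So there is a compact connected $C\subset\{\Phi\le s\}$ that contains $z$ and $z^*$.

Nonstationary points of level $s$ lie in $\overline{\{\Phi<s\}}$. Stationary points of level $s$ do not, because they are local minimizers. Hence $\{\Phi\le s\}$ is the disjoint union of two closed sets, namely $\overline{\{\Phi<s\}}$ and the set of stationary points of level $s$. Since $\Phi(z^*)<s$, the set $C$ lies in the first. In particular $\Phi(z)<s$.

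Take a descent field for $C\cap\{\Phi=s\}$ that vanishes at $z$ and $z^*$. Its time-one flow maps $C$ to a compact connected subset of $\{\Phi<s\}$ containing both points. This contradicts the definition of $s$.
\end{proof}

Combining Lemmas \ref{lem:tail}--\ref{lem:pass} gives the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as1}--\ref{as3} hold. Fix $T>0$ and $B\in(0,\infty]$, and consider all agents with $\tau\le T$ and $\beta<B$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every compact set of such agents, the attainable sets have a finite Helly number.
\item[(ii)] No team of such agents has a saddle.
\end{enumerate}
If $B=\infty$, they are also equivalent to each of the following.
\begin{enumerate}
\item[(iii)] For every team, every stationary point is a global minimizer of $\Phi$.
\item[(iv)] $h(T)=n+1$.
\end{enumerate}
In particular, $h(T)$ is either $n+1$ or $\infty$.
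\end{theorem}
\begin{proof}
\emph{(i)$\Rightarrow$(ii).} Suppose that $a_1,\dots,a_N$ have a saddle at $o$. Then $W=\{\Phi<0\}$ accumulates at $o$, and all budgets are positive. Let $\mathcal K$ be a compact set of admissible agents that contains a neighbourhood of each $a_i$, as well as a coasting agent for $o$ with all sufficiently small budgets. We check the hypotheses of Lemma \ref{lem:converse}. The coasting agents give (a).

For (b), write $\sum_j\lambda_jp_j=0$ with $\lambda_j>0$ and $p_j\in P(o)$. Given $\xi\ne0$, choose $j$ with $p_j\cdot\xi\ge0$. Let $p_j$ belong to an optimal trajectory of $a_i=(\tau_i,x_i,\beta_i)$. Apply Lemma \ref{lem:tail} with $\sigma<\tau_i$, and choose $p'$ near $p_j$ with $p'\cdot\xi>0$. Put
\[
a=(\sigma,X,c_\sigma(X,o)),\qquad X=X(o,p').
\]
Then $\rho_a(o)=0$ and $d\rho_a(o)=p'$. Taking first $\sigma$ close to $\tau_i$ and then $p'$ close to $p_j$ makes $a$ as close to $a_i$ as we wish. Hence $a$ is interior to $\mathcal K$, and $\rho_a<0$ on any given finite $W_0\subset W$. Varying the budget shows that $a$ touches $o$. By Lemma \ref{lem:converse}, (i) fails.

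\emph{(ii)$\Rightarrow$(i).} We first note a consequence of (ii). Let $z$ be stationary for any team, and suppose that each active agent needs less fuel than $B$ to reach $z$. Discard the inactive agents and add $\Phi(z)$ to the remaining budgets. Near $z$ this changes $\Phi$ only by a constant. So by (ii), $z$ is a local minimizer.

Let $\mathcal K$ be compact. Choose $b>0$ such that $2b<B$ and $\beta+b<B$ on $\mathcal K$. Fix $o\in M$, and let $c^0$ be the cost of a coasting agent for $o$. By continuity and compactness we can choose, in this order:
\begin{itemize}
\item a connected neighbourhood $V$ of $o$ on which $c^0\le b$ and each $\rho_a$, $a\in\mathcal K$, varies by at most $b$;
\item a number $\delta\in(0,b]$ with $\{c^0\le2\delta\}\subset V$;
\item a neighbourhood $V'\subset V$ of $o$ on which $c^0\le\delta$ and each $\rho_a$, $a\in\mathcal K$, varies by at most $\delta$.
\end{itemize}
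We claim that any team from $\mathcal K$ that cannot meet has at most $n+1$ members that cannot meet in $V'$.

This is clear if one attainable set misses $V'$. Otherwise, add the coasting agent with budget $\delta$. The enlarged team has $\Phi(o)\le\delta$ and $\Phi\le b$ on $V$. A global minimizer $z$ satisfies $0<\Phi(z)\le\delta$, so $z\in V$. By Carath\'eodory's theorem, $z$ is stationary for a subteam $I$ of at most $n+1$ active agents. Its worst overrun satisfies $\Phi_I\le b$ on $V$. By the first paragraph and the choice of $b$, all stationary points in $\{\Phi_I\le b\}$ are local minimizers. Lemma \ref{lem:pass} gives $\Phi_I\ge\Phi(z)>0$ on $V$. The coasting agent attains all of $V'$, so the other members of $I$ cannot meet in $V'$. This proves the claim.

By Assumption \ref{as1}, the attainable sets of $\mathcal K$ lie in one compact set. If $r$ neighbourhoods $V'$ cover it, the Helly number is at most $r(n+1)$.

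For the rest of the proof, let $B=\infty$.

\emph{(ii)$\Rightarrow$(iii).} As noted above, all stationary points are local minimizers. Since $M$ is path connected, any two points lie in one component of $\{\Phi\le b\}$ for large $b$. Apply Lemma \ref{lem:pass}.

\emph{(iii)$\Rightarrow$(iv).} Suppose that a team cannot meet, and let $z$ minimize $\Phi$. By Carath\'eodory's theorem, $z$ is stationary for a subteam $I$ of at most $n+1$ active agents. By (iii), $\min\Phi_I=\Phi(z)>0$. Thus $h(T)\le n+1$.

For the reverse inequality, take small covectors $p_0,\dots,p_n$ at a point $o$ that have sum zero and of which any $n$ are independent. Apply Lemma \ref{lem:tail} to a coasting trajectory, whose costate is zero. Each $p_j$ is then the terminal costate of an optimal trajectory to $o$. Its cost $\beta_j$ is positive because $p_j\neq0$. Give these agents the budgets $\beta_j-\delta$. By (iii), $\min\Phi=\delta>0$. Any $n$ of them have a common descent direction at $o$, so they can meet if $\delta$ is small.

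\emph{(iv)$\Rightarrow$(i)} is immediate.
\end{proof}

\begin{corollary}\label{cor:top}
Under Assumptions \ref{as1}--\ref{as3}, if $M$ is not contractible, then $h(T)=\infty$ for every $T>0$.
\end{corollary}
\begin{proof}
Suppose $h(T)<\infty$, and take a team consisting of one coasting agent for a point $o$. By (iii), $o$ is its only stationary point. The flow of a descent field therefore carries any sublevel set into a coordinate ball about $o$. Thus all homotopy groups of $M$ vanish, and $M$ is contractible by Whitehead's theorem.
\end{proof}

\begin{remark}
When budgets and launch times are unrestricted, Corollary \ref{cor:top} excludes \eqref{reduction} for three-axis attitude consensus. It also excludes it for a pendulum whose angle is taken modulo $2\pi$.
\end{remark}

\subsection{Underactuated driftless agents}\label{sec:nonhol}
We now impose the constraints of \cite{source}, in the Euclidean norm, on a driftless system:
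\begin{equation}\label{driftless}
\dot x=G(x)u,\qquad |u(t)|\le1,\qquad\int|u(t)|\,dt\le\beta .
\end{equation}
Assume that the columns of $G$ are \emph{bracket generating}: together with their iterated Lie brackets, they span every tangent space. The infimum $d(x,z)$ of $\int|u|\,dt$ over all transfers from $x$ to $z$ is then a continuous length metric \cite{abb}. For a common launch at time zero and a common budget $\beta$,
\begin{equation}\label{radius}
\bar t_I=\inf_z\max_{i\in I}d(x_i,z)
\end{equation}
whenever the right side is less than $\beta$.

If $d$ is complete, the attainable set after time $\tau$ is the closed ball of radius $\min\{\tau,\beta\}$. In that case the auxiliary rate $\ell(u)=|u|^2/2$ gives $c_\tau=d^2/(2\tau)$, whose sublevel sets are the same balls. Assumptions \ref{as1} and \ref{as2} hold, and Lemma \ref{lem:tail} is available along regular trajectories.

We first treat \emph{Carnot groups}. Such a group $\mathbb G$ is simply connected, with Lie algebra $V_1\oplus\dots\oplus V_s$, where $[V_1,V_j]=V_{j+1}$, $V_s\ne0$ and $V_{s+1}=0$. The columns of $G$ are a left-invariant orthonormal frame of $V_1$. We use the following standard facts \cite{abb}.
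\begin{itemize}
\item The metric is complete and left invariant.
\item The dilation $D_\lambda$, which acts by $\lambda^j$ on $V_j$, multiplies distances by $\lambda$. It preserves extremals and regularity.
\item Extremals exist for all time and are analytic in time and in their initial data. They have constant speed, and their short arcs are optimal.
\end{itemize}

\begin{lemma}\label{lem:carnot}
In a Carnot group with $s\ge2$, the closed balls of radius one have an infinite Helly number.
\end{lemma}
\begin{proof}
Let $o$ be the identity.

\emph{Step 1: some regular extremal is not optimal.} Take a nonzero covector $\omega$ that vanishes on every layer except $V_2$. For $u_0\in V_1$, the input of the extremal with initial costate $\langle u_0,\cdot\rangle+\omega$ satisfies $\dot u=\Omega u$, where $\langle\Omega v,w\rangle=\omega([v,w])$. The matrix $\Omega$ is skew-symmetric and nonzero. Choose $u_0\ne0$ so that $u$ is periodic with zero mean.

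After one period the state is $\exp Z$ with $Z\in V_2\oplus\dots\oplus V_s$. After $j$ periods it is $\exp(jZ)$, whose distance from $o$ is $O(\sqrt j)$ by dilation. The length travelled is proportional to $j$, so this extremal eventually stops being optimal. Hence the initial costates whose extremals are not optimal on $[0,1]$ form a nonempty set. This set is open because $d$ is continuous.

By \cite[Theorem 1]{agrachev}, the map from initial costates to the endpoints of extremals at time one has full rank somewhere. The corresponding extremal is regular. The determinant of the controllability Gramian is analytic in the initial costate, so the costates of regular extremals are dense. By analyticity in time, an extremal that is regular on one interval is regular on every interval.

We thus obtain a unit-speed extremal $\gamma:\mathbb R\to\mathbb G$ with $\gamma(0)=o$ that is regular on every interval and is not optimal on some $[0,r]$.

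\emph{Step 2: the set $W$.} The supremum of the $r$ for which $\gamma$ is optimal on each of $[-r,0]$ and $[0,r]$ is positive and finite. After a dilation and, if necessary, a time reversal, we may assume that $\gamma$ is optimal on $[-1,0]$ and on $[0,1]$, but on no $[-r,0]$ with $r>1$.

Then $\gamma$ is not optimal on $[-1,\varepsilon]$ for any $\varepsilon\in(0,1)$. Otherwise, apply Lemma \ref{lem:tail} to the reversed arc with $\sigma=1+\varepsilon/2$, and move its terminal data a little further along the extremal. This would make $\gamma$ optimal on $[-1-\delta,\varepsilon/2-\delta]$ for small $\delta>0$, which is excluded.

Hence $d(\gamma(-1),\gamma(\varepsilon))<1+\varepsilon$. Since $d$ is a length metric, there is a point $w_\varepsilon$ with
\[
d(\gamma(-1),w_\varepsilon)<1,\qquad d(w_\varepsilon,\gamma(\varepsilon))<\varepsilon .
\]
The set $W$ of these points omits $o$ and accumulates at $o$. Each of its points is at distance less than one from both $\gamma(-1)$ and $\gamma(1)$.

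\emph{Step 3: application of Lemma \ref{lem:converse}.} Put $\rho_x=d(x,\cdot)-1$ for $x\in\mathbb G$, and let $K$ be the closed unit ball about $o$. If (a) failed at some $z\ne o$, then $K\subset zK$. This gives $z^{-j}\in K$ for all $j\ge1$, which is impossible because $z^{-j}=\exp(-j\log z)$ is unbounded.

For (b), fix a finite $W_0\subset W$. For $\lambda>1$, the unit-speed extremal $\gamma_\lambda(t)=D_\lambda\gamma(t/\lambda)$ is optimal on $[-\lambda,0]$ and on $[0,\lambda]$. Choose $\lambda$ so close to one that all points of $W_0$ are at distance less than one from both $\gamma_\lambda(\pm1)$. Let $p$ be the costate of $\gamma_\lambda$ at $o$.

Apply Lemma \ref{lem:tail} with $\sigma=1$ to these two arcs, both traversed towards $o$. For every unit-speed costate $p'$ near $p$ or near $-p$, we obtain a centre $x$ with
\[
\rho_x(o)=0,\qquad d\rho_x(o)=p',\qquad \rho_x<0\ \text{ on }W_0 .
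\]
Dilating $x$ slightly shows that it touches $o$. The positive multiples of these $p'$ fill neighbourhoods of $p$ and of $-p$. So for every $\xi\ne0$, one of them satisfies $p'\cdot\xi>0$. This proves (b).
\end{proof}

\begin{theorem}\label{thm:nonhol}
Let \eqref{driftless} be bracket generating, with $\rank G<n$ on a nonempty open set $O$. For every $k\ge1$, $\beta>0$ and $\varepsilon>0$ there is a team with initial states in $O$, common launch time zero and common budget $\beta$ such that
\[
\max_{|I|\le k}\bar t_I<\bar t<\varepsilon .
\]
\end{theorem}
\begin{proof}
On an open dense set, the dimension spanned by the brackets of length at most $j$ is locally constant for every $j$. Choose such a point $x^*\in O$. By the tangent cone theorem of Mitchell and Bella\"iche \cite{bellaiche}, the spaces $(M,d/\lambda,x^*)$ converge as $\lambda\to0$, in the pointed Gromov--Hausdorff sense, to a Carnot group of dimension $n$ with $\dim V_1=\rank G(x^*)$. Thus $s\ge2$.

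Lemma \ref{lem:carnot} gives finitely many points of this group for which the right side of \eqref{radius} exceeds one, while it is at most one for any $k$ of them. Choose corresponding points in $(M,d/\lambda)$. The finitely many quantities \eqref{radius} converge, since nearly optimal meeting points stay in a bounded region. For small $\lambda$ the strict inequality therefore persists. The points then lie in $O$, and in the original metric all these quantities are less than $\min\{\beta,\varepsilon\}$.
\end{proof}

\subsection{Fully actuated driftless agents}\label{sec:riem}
If $\rank G=n$ everywhere, then $d$ is the distance of the Riemannian metric $(GG^\top)^{-1}$. Gradients and Hessians below refer to this metric, and we write $d_i=d(x_i,\cdot)$. Budgets may now differ between agents. For complete $d$, the reduction \eqref{reduction} then holds for all teams exactly when the closed balls have Helly number at most $k$. This remains true if all agents are launched together.

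\begin{theorem}\label{thm:riem}
Let \eqref{driftless} be bracket generating, with $G$ of constant rank and $d$ complete. The closed balls have a finite Helly number if and only if all of the following hold.
\begin{enumerate}
\item[(C1)] $\rank G=n$.
\item[(C2)] Every geodesic is minimizing between any two of its points.
\item[(C3)] Whenever $x_i\ne o$, $\lambda_i>0$ and $\sum_i\lambda_i\nabla d_i(o)=0$,
\[
\sum_i\lambda_i\Hess d_i(\xi,\xi)\ge0
\]
for all $\xi\in T_oM$ orthogonal to every $\nabla d_i(o)$.
\end{enumerate}
In that case the Helly number is $n+1$. For $n\le2$, (C3) follows from (C1) and (C2).
\end{theorem}
\begin{proof}
Theorem \ref{thm:nonhol} shows that (C1) is necessary, so assume it. Assumptions \ref{as1}--\ref{as3} then hold for $\ell(u)=|u|^2/2$, and the sets $\mathcal A_a$ are exactly the closed balls. By Theorem \ref{thm:main}, the Helly number is $n+1$ if there is no saddle and is infinite otherwise.

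Suppose there is no saddle. Let a unit-speed geodesic $\gamma$ be minimizing on $[-r,0]$ and on $[0,r']$. Place agents at $\gamma(-r)$ and $\gamma(r')$ whose balls have radii $r$ and $r'$. The point $\gamma(0)$ is stationary for this pair. By Theorem \ref{thm:main}(iii), the open balls are disjoint, so $\gamma$ is minimizing on $[-r,r']$. Short arcs are minimizing, and (C2) follows by induction. In particular, there are no conjugate points, and $d_i$ is smooth away from $x_i$.

Every positive relation among vectors is a sum of positive relations of minimal support. On a minimal support, the linear relation is unique up to scale. It is therefore enough to check (C3) for such relations. Normalize $\sum\lambda_i=1$ and suppose that $\kappa=\sum\lambda_i\Hess d_i(\xi,\xi)<0$. The equations
\[
\langle\nabla d_i,\alpha\rangle=\kappa-\Hess d_i(\xi,\xi)
\]
have a solution $\alpha$, because their right sides obey the only relation among the gradients. Along a curve through $o$ with velocity $\xi$ and covariant acceleration $\alpha$, each $d_i$ has first derivative zero and second derivative $\kappa<0$. This gives a saddle, which is a contradiction. Thus (C3) holds.

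Conversely, assume (C2) and (C3), and suppose there is a saddle at $o$. All its budgets are positive, so $x_i\ne o$. Keep only the agents that appear in a positive relation $\sum\lambda_i\nabla d_i(o)=0$. Move each $x_i$ further from $o$ along the geodesic joining them, to a point $x_i'$, and put $d_i'=d(x_i',\cdot)$.

By (C2) and the triangle inequality, $d_i-d_i'$ has a minimum at $o$. The gradients therefore agree, and $\Hess d_i-\Hess d_i'$ is positive semidefinite. It is positive definite on $(\nabla d_i)^\perp$. Indeed, if $\xi\ne0$ were a null vector there, the Jacobi field with value $\xi$ and derivative $(\Hess d_i)\xi$ at $o$ would vanish at both $x_i$ and $x_i'$. These points would be conjugate, contrary to (C2). Applying (C3) to the $x_i'$ now gives
\begin{equation}\label{strict}
\sum_i\lambda_i\Hess d_i(\xi,\xi)>0
\end{equation}
for every $\xi\ne0$ orthogonal to the gradients.

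Since $o$ is a saddle, there are points $w_j\to o$ with $d_i(w_j)<d_i(o)$ for all $i$. Let $\xi$ be a limit of their unit directions from $o$. Then $\langle\nabla d_i,\xi\rangle\le0$ for all $i$, and the relation forces equality. The function $\sum\lambda_id_i$ has zero gradient at $o$ and is smaller at each $w_j$. Its Hessian is therefore nonpositive on $\xi$, which contradicts \eqref{strict}.

Finally, let $n\le2$. A minimal relation that admits an orthogonal $\xi\ne0$ consists of two opposite gradients. By (C2), $d_1+d_2$ is then minimal at $o$, so its Hessian is nonnegative.
\end{proof}

\begin{remark}
Convexity is not necessary. There are complete simply connected surfaces with focal points but no conjugate points \cite{gulliver}. Some of their balls are not geodesically convex, yet triplets decide the consensus time by Theorem \ref{thm:riem}.
\end{remark}

\begin{corollary}
Let $M=\mathbb R^n$ and $\rank G=n$. Suppose that $G$ is periodic with respect to a full lattice, or constant outside a compact set. Then \eqref{reduction} holds for some $k$ and all budgets if and only if $(M,d)$ is isometric to Euclidean space.
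\end{corollary}
\begin{proof}
Sufficiency is Helly's theorem, and the case $n=1$ is trivial. For necessity, (C2) excludes conjugate points. A Riemannian torus without conjugate points is flat \cite{hopf,buragoivanov}. So is a metric on $\mathbb R^n$ without conjugate points that is Euclidean outside a compact set \cite{croke}.
\end{proof}

\section{Example}\label{sec:example}
The theorems above do not cover hard input bounds in the presence of drift. The following direct construction shows that the reduction can also fail there, for a perturbation of the model in \cite{source}.

\begin{proposition}
Let $\varepsilon_0>0$ and consider
\[
\ddot x=\varepsilon_0x^3+u,\qquad|u|\le1,\qquad\int|u|\,dt\le\beta .
\]
For every $k\ge1$ there are a budget $\beta$, a time $T$ and a team with this common budget and a common launch, such that any $k$ agents can reach consensus at time $T$ but the whole team cannot.
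\end{proposition}
\begin{proof}
Measure length in units of $L$ and time in units of $\theta$. The coefficient becomes $\varepsilon=\varepsilon_0L^2\theta^2$ and the input bound becomes $\alpha=\theta^2/L$. Every positive pair $(\varepsilon,\alpha)$ arises in this way. We may therefore work on $[0,1]$ with budget $2$, choosing first $\varepsilon$ small and then $\alpha$ large.

Put $\eta=(0.04/k)^2$. Take a symmetric finite grid in $[-0.1,0.1]$ that includes the endpoints and has spacing at most $\sqrt\eta$. For each grid point $s$, put $b=\sqrt{1+s^2}-s$. Then $0.9<b<1.2$ and $b^2-1=-2bs$. The team consists of the initial states
\[
\pm(b,v_0),\qquad v_0=-2+\tfrac{\varepsilon}{4}(bs^2-\eta-b^3),
\]
for all grid points, together with $(\pm0.9,0)$. For small $\varepsilon$, all trajectories are bounded uniformly in $\alpha$ and in the input. For a terminal state $(x,v)$, write $y=4v/\varepsilon-x^3-x$.

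\emph{The team cannot meet.} Suppose that it meets at $(x,v)$. The agents $\pm(b,v_0)$ force $v=O(\varepsilon)$. For the agents $(\pm0.9,0)$ we then have $\int u\,dt=O(\varepsilon)$. Their displacement is $\int(\frac12-t)u\,dt+O(\varepsilon)$, which has modulus at most $1+O(\varepsilon)$. Hence $|x|\le0.1+O(\varepsilon)$.

For the agent $(b,v_0)$ we have $\int u\,dt=2+O(\varepsilon)$, so the negative part of $u$ has integral $O(\varepsilon)$. Its position therefore exceeds the chord $b+(x-b)t$ by at most $O(\varepsilon)$. Integrating the cube of the chord gives
\[
v\le v_0+2+\tfrac{\varepsilon}{4}(x^3+bx^2+b^2x+b^3)+O(\varepsilon^2).
\]
Equivalently,
\[
y\le b(x-s)^2-\eta+O(\varepsilon).
\]
The grid point nearest to $x$ gives $y<0$ for small $\varepsilon$. By symmetry, the reflected agents give $y>0$. This is a contradiction.

\emph{Any $k$ agents can meet.} Take $k+1$ target states with $y=0$ and with $x$ equally spaced from $-0.05$ to $0.05$. Steer the agent $(b,v_0)$ to a target by an impulse at time $0$, a coasting arc, and an impulse at time $1$. The impulses are $2+x-b+O(\varepsilon)$ and $b-x+O(\varepsilon)$, so both are positive. The coasting arc is within $O(\varepsilon)$ of the chord, so their sum is
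\[
2-\tfrac{\varepsilon}{4}\bigl(b(x-s)^2-\eta\bigr)+O(\varepsilon^2).
\]
By the choice of $\eta$, at most one target has $b(x-s)^2\le\eta$. For small $\varepsilon$, every other target costs less than $2$. The same holds for the reflected agents. The agents $(\pm0.9,0)$ reach every target by two impulses, with fuel at most $1.9+O(\varepsilon)$.

For small $\varepsilon$, the map from the two impulse sizes to the terminal state is a local diffeomorphism. The impulses can therefore be replaced by sufficiently short constant burns that reach the same targets with fuel below $2$. Choose $\alpha$ large enough to admit these finitely many burns. Each agent then misses at most one of the $k+1$ targets, so any $k$ agents share a target.
\end{proof}

\section{Conclusions}
For the control-affine agents of Theorem \ref{thm:main}, with unrestricted budgets and launch times, enlarging the subteams does not rescue the Helly reduction. Either $n+1$ agents suffice, or one saddle produces counterexamples of every size. For complete, bracket-generating, driftless agents of constant rank with bounded inputs and individual fuel budgets, Theorem \ref{thm:riem} characterizes the reduction, and underactuation always rules it out.

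Three questions remain open. We do not have a general criterion for hard input bounds together with drift. We do not know whether the necessity parts of Theorems \ref{thm:main} and \ref{thm:riem} hold in full when all agents share one budget and one launch time. We also do not know whether (C1) and (C2) imply (C3) for $n\ge3$.

\end{document}
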